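# Scheduling Service Updates When the Value of Freshness Changes Arbitrarily

Claude

*Autonomous unpublished manuscript*

**Abstract:** An edge device pays to update a service and earns a reward that depends on the age of the installed version. Narayana, Ravikanti, Deshpande and Moharir studied how to learn the best update period when this dependence never changes. We let it change arbitrarily in every time-slot, with bandit feedback and no free resets. For every cost vector, we give a policy with regret $O(\sqrt{(M+C)T}\log^2T)$ against the best period run with a uniformly random phase. Here $T$ is the horizon, $M$ the longest permitted period and $C$ the largest cost. General methods for such problems give regret of order $T^{2/3}$. For rewards that decrease with age and $1\le C\le M$, we show that the minimax regret is $\min\{\sqrt{MT},\,C^{1/3}T^{2/3}\}$ up to logarithmic factors. We also show that fixing the phase of the benchmark makes the problem polynomially harder in $M$.

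**Keywords:** edge computing, age of information, adversarial bandits, renewal processes

## 1. Introduction

A service hosted at the edge loses value as it ages, and refreshing it consumes bandwidth. Narayana et al. [1] model this trade-off with known update costs and an unknown curve that maps age to expected reward. Their curve is fixed for all time. In practice, an hour-old map may be adequate at night and useless after an accident, and one software release may matter much more than the next. We ask whether a good update period can still be learned when nothing is assumed about how the curve evolves.

The obstacle is the *phase* of the schedule. When rewards vary in time, two schedules with the same period but different offsets can earn very different amounts. A learner may mistake a lucky offset for a good period. Each reaction to feedback also moves its offset, possibly to one that later rewards punish. The learner can draw a fresh offset every $L$ slots, but it must pay for an irregular update each time. Treating each such block as one bandit trial gives regret of order $T/L+\sqrt{LT}$, which is at best $T^{2/3}$.

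We show that order $\sqrt T$ is attainable for every cost vector. The dependence on $M$ is optimal up to logarithms when no update costs more than $M$. The policy does not need monotone rewards, and it can track a best period that changes over time.

The main new ingredient is a way of randomizing the schedule. We repeat each sampled period a heavy-tailed number of times. The resulting distribution of decision times is almost invariant under a shift by a typical sampled period, whatever the arithmetic relations among the periods. The learner can therefore bet on a period while leaving the distribution of its phase nearly unchanged. These bets pay for the estimation noise caused by the phase, so the schedule never has to mix.

### 1.1 *Related Work*

The work [1] proposes a UCB policy with a gap-dependent logarithmic bound for a fixed curve. Our bounds are worst-case and do not recover that rate.

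Closest to our question, Tripathi and Modiano [2] consider adversarial age costs. They note that standard online learning does not apply directly, because age is a state. They therefore hold the cost function fixed within epochs and force both the learner and the benchmark to update at the end of every epoch. Kolobov et al. [3] also assume synchronization at the start of each round, and obtain regret $O(T^{2/3})$ under sparser feedback. Their benchmark, like ours, is a sum of steady-state values. Both formulations remove the phase problem by assumption.

Our model is a deterministic Markov decision process with adversarial rewards and bandit feedback [4]. The general upper bounds have order $T^{2/3}$ [5, 6], and that exponent cannot be improved in general [7]. The $\sqrt T$ bound of Neu et al. [8] requires all policies to mix uniformly fast, which periodic schedules do not.

We use several known ideas.

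- Our weight update is exponential weighting with importance sampling [9] and fixed share [10].
- Gan [11] uses randomly triggered detours to cancel the temporal covariances created by blocking, and thereby gains a logarithmic factor for bandits with switching costs. Our tilts use the same cancellation principle. The difficulty specific to our problem is to perform them without disturbing the phase.
- Lemma 1 combines the entropy method for random walks [12, 13] with the identity behind Marchaud's inequality [14].
- Our lower bounds use the multi-scale random walk of [7].

## 2. Setting

### 2.1 *System Model*

There are $T\ge4$ time-slots. Consecutive updates are at most $M$ slots apart, where $2\le M\le T$. We write $[M]=\{1,\dots,M\}$, and $\log$ has base 2.

**Definition 1** (Age and Cost). *The age is $a(t)=1$ if an update is requested in slot $t$, and $a(t)=a(t-1)+1$ otherwise. An update in slot $t$ costs $c_{a(t-1)}$. The costs $c_1,\dots,c_M\in[0,C]$ are known.*

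**Definition 2** (Reward and Utility). *An unknown array $\mu_t(a)\in[0,1]$, with $t\in[T]$ and $a\in[M]$, is fixed in advance. Given the past and $a(t)$, the reward $r(t)$ is Bernoulli with mean $\mu_t(a(t))$. The policy observes only $r(t)$. The utility $u_t$ is $r(t)$ minus the cost paid in slot $t$.*

We call the array *monotone* if $\mu_t(1)\ge\dots\ge\mu_t(M)$ for every $t$. The model of [1] has nondecreasing costs and a monotone array that does not depend on $t$.

A schedule divides time into *rounds*. The round $(t,j)$ *starts at time $t$*, occupies slots $t+1,\dots,t+j$ with ages $1,\dots,j$, and *ends at time $t+j$*.

### 2.2 *Performance Metric*

**Definition 3** (Score). *The score of period $j$ in slot $t$ is*
$$f_t(j)=\frac{\sum_{a=1}^j\mu_t(a)-c_j}{j}.$$

**Definition 4** (Utility Regret). *For an integer $S\ge1$,*
$$\mathfrak R_S(T)=\max_{j_1,\dots,j_T}\ \sum_{t=1}^Tf_t(j_t)-\mathbb E\sum_{t=1}^Tu_t,$$
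*where the maximum is over sequences in $[M]$ with at most $S-1$ changes.*

The basic case is $S=1$. If the array does not depend on $t$, then $\mathfrak R_1(T)$ is within $M+C$ of the regret in [1].

### 2.3 *Initial Conditions*

Every policy receives a free update in slot 1, so its first round starts at time 0. It pays for all later updates.

### 2.4 *Goal*

We seek a randomized policy that knows $T$, $M$, $S$ and the costs, and has small regret for every array.

## 3. Main Results and Discussion

Proofs are given in Section 4. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 3.1 *Optimal Inter-update Period*

A *stationary schedule* is a random set of update slots in $\mathbb Z$, with gaps at most $M$, that is drawn in advance from a shift-invariant law. Examples include periodic schedules with a random offset and stationary renewal schedules.

**Theorem 1.** *The largest expected utility of a stationary schedule over slots $1,\dots,T$ is $\max_j\sum_tf_t(j)$. It is attained by a fixed period with a uniformly random phase.*

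The best period is thus given by the formula of [1, Theorem 1], applied to the time-averaged curve.

### 3.2 *Our Policy: Probe-and-Tilt*

**Arms and padding.** Let $j_0$ minimize $c_j/j$, and put $\gamma=c_{j_0}/j_0$. Define
$$\kappa_j=\gamma+1-c_j/j,\qquad \mathcal A=\{j\in[M]:\kappa_j\ge0\}.$$
Then $\kappa_j\in[0,1]$ on $\mathcal A$. Periods outside $\mathcal A$ can be dropped from the benchmark, since they satisfy $f_t(j)<-\gamma\le f_t(j_0)$. To *pad* a stretch of slots is to fill it with rounds of length $j_0$ and at most one shorter round.

**Parameters.** If $T\le S(M+C)\log^4T$, the policy always uses period $j_0$. Otherwise it works in blocks of $L$ slots, with
$$L=\left\lceil\frac{\sqrt{(M+C)T/S}}{\log T}\right\rceil,\quad B=L-M,\quad K=\lceil\log L\rceil,\quad \Lambda=\frac K2+1,\quad\eta=\frac1{32\Lambda^2L}.$$
In this case $2M\le L\le T$. Within a block, time is counted from the start of the block.

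**The base schedule.** Each block has a distribution $p$ on $\mathcal A$ with full support. For $a\le\max\mathcal A$, put
$$m=\sum_j\frac{p_j}j,\qquad\nu_j=\frac{p_j}{jm},\qquad q(a)=\sum_{j\ge a}\frac{p_j}j,\qquad\rho_i(a)=\frac{\mathbf 1\{a\le i\}}{i\,q(a)}.$$
Note that $\sum_aq(a)=1$ and $\sum_ip_i\rho_i(a)=1$.

A *run* consists of $2^k$ consecutive rounds of the same length $j$. Here $j\sim\nu$, and independently $k$ has law
$$\theta_k=2^{-k-1}\quad(0\le k<K),\qquad\theta_K=2^{-K}.$$
A run has on average $\Lambda$ rounds and $\Lambda/m$ slots.

Consider the stationary renewal process of independent runs. To generate it, draw the run covering slot 1 with bias proportional to its duration, place slot 1 uniformly within it, and append independent runs. For every $t$,
$$\mathbb P(\text{a run starts at time }t)=\frac m\Lambda,\qquad\mathbb P(\text{round }(t,j)\text{ occurs})=\frac{p_j}j.\tag{1}$$
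The *base schedule* plays the rounds of this process that start at times $0,\dots,B-1$, and pads the two ends of the block. The first round of each run starting at one of these times is a *probe*.

**Flows and tilts.** Let $y=(y_t(j))$ be a finitely supported array indexed by times $t$ and arms $j\in\mathcal A$. Define
$$\mathrm{out}_t(y)=\sum_jy_t(j),\qquad\mathrm{in}_t(y)=\sum_jy_{t-j}(j),\qquad\ell_t(y)=\sum_{(t',j):\,t'<t\le t'+j}y_{t'}(j).$$
We call $\ell_t(y)$ the *load* of slot $t$. The *divergence* is
$$\mathrm{div}_t(y)=\mathrm{out}_t(y)-\mathrm{in}_t(y)=\ell_{t+1}(y)-\ell_t(y).$$

Let $U(t)$ be the probability that a run starts at time $t$, given that one starts at time 0, and put $U(t)=0$ for $t<0$. For $s\le t<B$, let $x^s_t(j)$ be the probability of round $(t,j)$ given that a run starts at time $s$, and let
$$e^{s,i}_t(j)=U(t-s)\,\frac{\mathbf 1\{j=i\}-p_j}{jm}.\tag{2}$$
Both arrays are zero at other times. The array $y=x^s+e^{s,i}$ is nonnegative, because $x^s_t(j)\ge U(t-s)\nu_j$. It replaces all future probes by rounds of length $i$ with the same profile of starting times.

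This array need not describe a feasible schedule. The procedure $\mathrm{Tilt}(s,i)$ approximates it as follows, planning all its rounds at time $s$.

1. For $t=s,\dots,B-1$, put $y'_t=\beta_ty_t$, where $\beta_t$ is the largest number in $[0,1]$ for which $\ell_{t+1}(y')\le1$.
2. Select rounds in the order $t=s,\dots,B-1$.
   - If a selected round ends at time $t$, start another with probability $\min\{1,\mathrm{out}_t(y')/\mathrm{in}_t(y')\}$.
   - If no selected round covers slot $t$, start one with probability $\mathrm{div}_t(y')^+/(1-\ell_t(y'))$.
   - A new round has length $j$ with probability proportional to $y'_t(j)$.
3. Pad the uncovered stretches among slots $s+1,\dots,L$.

**Algorithm 1: Probe-and-Tilt.** Start with $p$ uniform on $\mathcal A$. In each complete block, begin the base schedule and toss a fair coin.

- *Heads.* Play the base schedule to the end, and set
$$\hat G(i)=2\Lambda\sum_{\text{slots }t\text{ in probes}}\big[1-(1-r(t))\rho_i(a(t))+\kappa_i\big].$$
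- *Tails.* Set $\hat G=0$ and draw $\tau$ uniformly from $[L]$. If slot $\tau$ lies in a probe, pick arm $i$ with probability $\frac12p_i\big(r(\tau)\rho_i(a(\tau))+\kappa_i\big)$, and no arm with the remaining probability. If $i$ is picked and the current run ends at a time $s<B$, switch to $\mathrm{Tilt}(s,i)$ at time $s$. Otherwise finish the base schedule.

After the block, update
$$p_i\leftarrow\Big(1-\frac1T\Big)\frac{p_i\exp(\eta\hat G(i))}{\sum_jp_j\exp(\eta\hat G(j))}+\frac1{T|\mathcal A|}.$$
Pad any slots left after the last complete block.

The policy uses a number of arithmetic operations polynomial in $T$. Our main result is the following.

**Theorem 2.** *For every cost vector in $[0,C]^M$ and every reward array, Probe-and-Tilt satisfies*
$$\mathfrak R_S(T)=O\Big(\sqrt{S(M+C)T}\,\log^2T\Big).$$

For monotone arrays, very long periods can be discarded at little cost.

**Corollary 1.** *If $1\le C\le M$, there is a policy that satisfies, for every monotone array,*
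$$\mathfrak R_1(T)=O\Big(\min\{\sqrt{MT},\,C^{1/3}T^{2/3}\}\log^2T\Big).$$

### 3.3 *Lower Bound on Utility Regret*

**Theorem 3.** *Let $1\le C\le M$ and $T\ge16M$. There is a cost vector $c_1=\dots=c_M\le C$ such that every policy has, on some monotone array,*
$$\mathfrak R_1(T)=\Omega\Big(\min\{\sqrt{MT},\,C^{1/3}T^{2/3}\}\big/\log^{3/2}T\Big).$$

Corollary 1 and Theorem 3 determine, up to logarithms, the minimax regret over monotone arrays and costs bounded by $C$. Taking $C=M$ shows that the rate $\sqrt{MT}$ is optimal up to logarithms for all $T\ge16M$.

One could instead compare with the *pinned* schedules, which update in slots $1,j+1,2j+1,\dots$ for some $j\in[M]$. For a fixed curve this makes almost no difference. For a changing curve it costs at least a further factor of $\sqrt M$, up to logarithms.

**Theorem 4.** *Let $M$ exceed a suitable absolute constant, and let $T\ge M^6$. There is a nondecreasing cost vector in $[0,1]^M$ such that every policy, on some monotone array, trails the best pinned schedule in expected utility by*
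$$\Omega\Big(M\sqrt T\big/(\log M\,\log^{3/2}T)\Big).$$

Thus Theorem 2 would be false for pinned schedules. We do not prove an upper bound matching Theorem 4, and we do not claim that Theorem 2 is tight for $C>M$.

## 4. Proofs

### 4.1 *Proof of Theorem 1*

Let $x_j$ be the probability that a round of length $j$ starts at a given time. Every slot lies in exactly one round, so $\sum_jjx_j=1$. In any slot, the age equals $a$ with probability $\sum_{j\ge a}x_j$, and a round of length $j$ is paid for with probability $x_j$. Hence $\mathbb Eu_t=\sum_jjx_jf_t(j)$.

The total expected utility is therefore a convex combination of the numbers $\sum_tf_t(j)$. Period $j$ with a uniform phase has $x_j=1/j$ and attains the $j$th of them. ∎

### 4.2 *Proof of Theorem 2*

Define the *value* of round $(t,j)$ by
$$w_t(j)=\sum_{a=1}^j\mu_{t+a}(a)+(\gamma+1)j-c_j.$$
For any policy, the expected total value of its rounds is at most $\mathbb E\sum_tu_t+(\gamma+1)T$. We have $0\le w_t(j)\le2j$ for $j\in\mathcal A$, and $w_t(j)\ge-C$ for all $j$. A padded stretch therefore has value at least $-C$.

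Write $\langle y,w\rangle=\sum_{t,j}y_t(j)w_t(j)$. For $F:\mathbb Z\to\mathbb R$, let $\|F\|$ be its $\ell^1$ norm and let $\Delta_hF(t)=F(t)-F(t-h)$. Put
$$V_j=\frac2{jm}\sum_{t=0}^{L-1}|\Delta_jU(t)|,\qquad\bar V=\sum_jp_jV_j=2\sum_j\nu_j\sum_{t=0}^{L-1}|\Delta_jU(t)|.$$

We use three lemmas. The first says that $U$ is nearly $j$-periodic for a typical $j\sim\nu$.

**Lemma 1.** *For every $p$, we have $\bar V\le120K^2$.*

*Proof.* Let $\sigma$ be the law of the duration $2^kj$ of a run, and let $\delta_h$ be the unit mass at $h$. Let $\varphi=(\delta_0+\sigma)/2$, and let $\varphi_n$ be its $n$-fold convolution. The walk with step law $\varphi$ spends on average two steps at each site it visits, so
$$U=\tfrac12\sum_{N\ge0}\varphi_N.\tag{3}$$

Let $X_1,\dots,X_{n+1}$ be independent with law $\varphi$, and let $\Sigma$ be their sum. Independence gives $\sum_lI(X_l;\Sigma)\le H(\Sigma)$, where $I$ is mutual information and $H$ is entropy. By symmetry,
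$$I(X_1;\Sigma)\le\frac{\ln\big(1+(n+1)2^KM\big)}{n+1}.$$
Pinsker's inequality gives $\sum_h\varphi(h)\|\delta_h*\varphi_n-\varphi_{n+1}\|^2\le2I(X_1;\Sigma)$. Moreover,
$$\|\Delta_h\varphi_n\|^2\le2\|\varphi_n-\varphi_{n+1}\|^2+2\|\delta_h*\varphi_n-\varphi_{n+1}\|^2.$$
Averaging over $h\sim\sigma$ yields
$$\sum_h\sigma(h)\|\Delta_h\varphi_n\|^2\le\frac{8\ln\big(1+(n+1)2^KM\big)}{n+1}.\tag{4}$$

The law of the run lengths lets us pass from these squared norms to first powers. Iterating the identity $\Delta_h=\frac12\Delta_{2h}+\frac12\Delta_h^2$ gives
$$\Delta_j=2^{-K}\Delta_{2^Kj}+\sum_{k=0}^{K-1}\theta_k\Delta_{2^kj}^2.$$
Take $n=\lfloor N/2\rfloor$. Since $\Delta_h^2\varphi_N=(\Delta_h\varphi_n)*(\Delta_h\varphi_n)*\varphi_{N-2n}$, we have $\|\Delta_h^2\varphi_N\|\le\|\Delta_h\varphi_n\|^2$. Therefore
$$\sum_j\nu_j\|\Delta_j\varphi_N\|\le2^{1-K}+\sum_h\sigma(h)\|\Delta_h\varphi_n\|^2.\tag{5}$$

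Suppose $N<8L$. The logarithm in (4) is at most $\ln(1+4L^3)\le3K$, because $L\ge4$. Thus the right side of (5) is at most $2/L+48K/(N+1)$. The sum over these $N$ is at most $16+48K(1+\ln 8L)\le112K^2$.

Suppose $N\ge8L$. Each step is positive with probability $1/2$, so Hoeffding's inequality gives
$$\sum_{t<L}|\Delta_j\varphi_N(t)|\le2\,\mathbb P\big(\mathrm{Bin}(N,\tfrac12)\le N/8\big)\le2\exp(-N/4).$$
These terms sum to less than 1. The lemma follows from (3). ∎

The second lemma shows that this near-periodicity makes a tilt cheap to implement.

**Lemma 2.** *The expected value of the rounds played by $\mathrm{Tilt}(s,i)$, including padding, is at least*
$$\langle x^s,w\rangle+\langle e^{s,i},w\rangle-2C-(C+4M)(V_i+\bar V).$$

*Proof.* Write $x=x^s$, $e=e^{s,i}$ and $y=x+e$.

*Step 1: divergence and load of $e$.* Let $\tilde U(t)=U(t-s)\mathbf 1\{t<B\}$. The times $t\ge B$ contribute to $\|\Delta_j\tilde U\|$ the amount
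$$\sum_{B-j\le t<B}\tilde U(t)=\sum_{t<B}\Delta_j\tilde U(t).$$
Hence $\|\Delta_j\tilde U\|\le2\sum_{t<L}|\Delta_jU(t)|=jmV_j$.

Let $e^{(j)}$ be the array with entries $\tilde U(t)/(jm)$ on arm $j$ and zero on the other arms. Then $e=e^{(i)}-\sum_jp_je^{(j)}$ and $\|\mathrm{div}(e^{(j)})\|\le V_j$.

The load of $e^{(j)}$ is $F_j=A_j*\tilde U/m$, where $A_j$ is the uniform law on $[j]$. Its increments are the divergences, so $\|\Delta_1F_j\|\le V_j$. Consequently $\|F_j-A_i*F_j\|\le MV_j$ for all $i,j$. Since $A_i*F_j=A_j*F_i$, we get $\|F_i-F_j\|\le M(V_i+V_j)$. It follows that
$$\|\mathrm{div}(e)\|\le V_i+\bar V,\qquad\|\ell(e)\|\le M(V_i+\bar V).\tag{6}$$

*Step 2: round $(t,j)$ is selected with probability $y'_t(j)$.* The probabilities in the procedure are at most 1, because $\ell_{t+1}(y')\le1$. Assume the claim before time $t$. Then a selected round ends at time $t$ with probability $\mathrm{in}_t(y')$, and slot $t$ is uncovered with probability $1-\ell_t(y')$. A round therefore starts at time $t$ with probability
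$$\min\{\mathrm{in}_t(y'),\mathrm{out}_t(y')\}+\mathrm{div}_t(y')^+=\mathrm{out}_t(y').$$
The claim follows by induction.

*Step 3: the cost of padding.* Every uncovered stretch, except possibly one at the beginning, follows a selected round. The expected number of stretches is thus at most $1+\sum_t(-\mathrm{div}_t(y'))^+$.

If $\beta_t<1$, then $\ell_{t+1}(y')=1$ and the $t$th term is zero. At all other times $\mathrm{out}_t(y')=\mathrm{out}_t(y)$, and the term is at most $(-\mathrm{div}_t(y))^+$. Also $\sum_t(-\mathrm{div}_t(x))^+\le1$, since $x$ is an average of unbroken sequences of rounds. The padding therefore has expected value at least $-C(2+\|\mathrm{div}(e)\|)$.

*Step 4: the cost of replacing $y$ by $y'$.* Let $z_t=\ell_t(y-y')\ge0$. Since $w_t(j)\le2j$, we have $\langle y-y',w\rangle\le2\sum_tz_t$.

If $z_t>0$, let $t'$ be the last time before $t$ with $\beta_{t'}<1$. Then $t'\ge t-M$, and every round contributing to $z_t$ also covers slot $t'+1$. Using $\ell_{t'+1}(x)\le1$,
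$$z_t\le z_{t'+1}=\ell_{t'+1}(y)-1\le\ell_{t'+1}(e)\le|\ell_t(e)|+\sum_{v=t-M+1}^{t-1}|\mathrm{div}_v(e)|.$$
Thus $\sum_tz_t\le\|\ell(e)\|+M\|\mathrm{div}(e)\|$. Combining Steps 2–4 with (6) proves the lemma. ∎

For a block, put $G(i)=\sum_{t=0}^{B-1}w_t(i)/i$. Write $\mathrm{Var}_p$ and $\mathrm{Cov}_p$ for variance and covariance over an arm drawn from $p$. The third lemma shows that the tilts pay for the variance of the estimates.

**Lemma 3.** *Conditionally on the history before a block, $\mathbb E\hat G=G$, and the expected value of the block is at least*
$$\langle p,G\rangle+\eta\,\mathbb E\,\mathrm{Var}_p(\hat G)-1000K(M+C).$$

*Proof.* First consider the base schedule played to the end. For a probe $P=(t,J)$, define
$$\zeta_P(i)=\sum_{a=1}^J\big(r(t+a)\rho_i(a)+\kappa_i\big),\qquad\xi_P(i)=\sum_{a=1}^J\big(\rho_i(a)-1\big).$$
Condition on a run starting at time $t$ and on everything before it. Then $\mathbb P(J\ge a)=q(a)/m$, so under this conditioning
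$$\mathbb E\,\zeta_P(i)=\frac{w_t(i)}{im},\qquad\mathbb E\,\xi_P(i)=0.\tag{7}$$
Let $Z=\sum_P\zeta_P$ and $Y=\sum_P\xi_P$. By (1) and (7), $\mathbb EZ=G/\Lambda$ and $\mathbb EY=0$. On heads, $\hat G=2\Lambda(Z-Y)$. Hence $\mathbb E\hat G=G$.

*The variance.* Since $\rho_i(a)\le1/(aq(a))$, we have $\sum_ip_i\rho_i(a)^2\le1/(aq(a))$. Put $H_M=1+\ln M$. Apply the Cauchy–Schwarz inequality over the at most $M$ slots of a probe. Under the conditioning of (7), this gives
$$\mathbb E\,\mathrm{Var}_p(\xi_P)\le M\sum_a\frac{q(a)}m\cdot\frac1{aq(a)}\le\frac{MH_M}m,$$
$$\mathbb E\,\mathrm{Var}_p(\zeta_P)\le M\sum_a\frac{q(a)}m\Big(\frac2{aq(a)}+\frac12\Big)\le\frac{3MH_M}m.$$
The second line uses $\mathrm{Var}_p(\kappa)\le1/4$.

The expected number of probes is at most $mL/\Lambda$. By (7), the cross terms in $\mathrm{Var}_p(Y)$ have mean zero. For the cross terms in $\mathrm{Var}_p(Z)$, put
$$\Gamma=\mathbb E\sum_{P\text{ before }P'}\mathrm{Cov}_p(\zeta_P,\zeta_{P'}).$$
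Taking the coin into account,
$$\mathbb E\,\mathrm{Var}_p(\hat G)\le4\Lambda^2\big(\mathbb E\,\mathrm{Var}_p(Z)+\mathbb E\,\mathrm{Var}_p(Y)\big)\le16\Lambda MH_ML+8\Lambda^2\Gamma.$$
Since $H_M\le2\Lambda$,
$$\eta\,\mathbb E\,\mathrm{Var}_p(\hat G)\le M+\frac\Gamma{4L}.\tag{8}$$

Let $s(P)$ be the time at which the run containing $P$ ends. Given the history up to $s(P)$, a probe starts at time $t\in[s(P),B)$ with probability $U(t-s(P))$. For any vectors $\zeta$ and $v$, we have $\mathrm{Cov}_p(\zeta,v)=\sum_ip_i\zeta(i)(v(i)-\langle p,v\rangle)$. Equations (2) and (7) therefore give the identity
$$\Gamma=\mathbb E\sum_P\sum_ip_i\,\zeta_P(i)\,\langle e^{s(P),i},w\rangle,\tag{9}$$
where $e^{s,i}=0$ for $s\ge B$.

*The value.* By (1), the base schedule without its padding has expected value $\langle p,G\rangle$. On heads, the expected value of the block is thus at least $\langle p,G\rangle-2C$.

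On tails, couple the policy with the base schedule. They agree until a tilt begins. Given the base schedule and its rewards, the probability that $\tau$ lies in $P$ and arm $i$ is picked is $p_i\zeta_P(i)/(2L)$. This depends only on the history up to $s(P)$. Hence a tilt at time $s$ replaces a continuation whose conditional expected value, without padding, is $\langle x^s,w\rangle$.

Now apply Lemma 2. By (9), the terms $\langle e^{s,i},w\rangle$ contribute exactly $\Gamma/(2L)$ in expectation. Arm $i$ is picked with probability $p_iG(i)/(2L\Lambda)\le p_i/\Lambda$. Allowing also for the padding at the start of the block, the expected value on tails is at least
$$\langle p,G\rangle-3C+\frac\Gamma{2L}-\frac{2(C+4M)\bar V}\Lambda.$$
Lemma 1 gives $\bar V/\Lambda\le240K$. Averaging over the coin, the expected value is at least
$$\langle p,G\rangle+\frac\Gamma{4L}-3C-240K(C+4M).$$
Together with (8), this proves the lemma, whatever the sign of $\Gamma$. ∎

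*Proof of Theorem 2.* Always using period $j_0$ has regret at most $T$. This proves the theorem when $T\le S(M+C)\log^4T$.

Otherwise, index the blocks by $b$. In each block,
$$\hat G(i)-\langle p,\hat G\rangle=2\Lambda\sum_{t\text{ in probes}}\big[(1-r(t))(1-\rho_i(a(t)))+\kappa_i-\langle p,\kappa\rangle\big]\le4\Lambda L\le\frac1\eta.$$
Since $\exp(v)\le1+v+v^2$ for all $v\le1$, the update satisfies
$$\ln\frac{p_{b+1,i}}{p_{b,i}}\ge-\frac2T+\eta\big(\hat G_b(i)-\langle p_b,\hat G_b\rangle\big)-\eta^2\,\mathrm{Var}_{p_b}(\hat G_b).$$
All weights lie in $[1/(TM),1]$. Sum over any set $\mathcal I$ of consecutive blocks, take expectations, and apply Lemma 3. For every $i\in\mathcal A$,
$$\sum_{b\in\mathcal I}\big(G_b(i)-\mathbb E[\text{value of block }b]\big)\le\frac{\ln(TM)+2}\eta+1000K(M+C)\,|\mathcal I|.\tag{10}$$

For each age $a\le i$, the sum defining $G_b(i)$ includes $B$ of the $L$ slots of the block. Hence
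$$\sum_{t\text{ in block }b}\big(f_t(i)+\gamma+1\big)\le G_b(i)+2M.$$

Fix a benchmark sequence in $\mathcal A$ with at most $S$ constant segments. Apply (10) to the complete blocks inside each segment. At most $S-1$ other complete blocks remain. In each of them the shifted benchmark earns at most $2L$, and by Lemma 3 the policy has expected value at least $-1000K(M+C)$. The final padded slots lose at most $2L+C$. Altogether,
$$\mathfrak R_S(T)=O\Big(SL\log^3T+\frac TL(M+C)\log T\Big).$$
Substituting $L$ completes the proof. ∎

*Proof of Corollary 1.* Run the policy with $M$ replaced by $M'=\min\{M,\lceil(C^2T)^{1/3}\rceil\}$, and note that $C\le M'$. For $j>M'$, monotonicity gives $f_t(j)\le f_t(M')+C/M'$. The regret is therefore $O(\sqrt{M'T}\log^2T)$, plus at most $CT/M'\le C^{1/3}T^{2/3}$ when $M'<M$. ∎

### 4.3 *Proof of Theorem 3*

Let $d=\lfloor\log T\rfloor+1$, and let $\pi(t)$ be $t$ minus the largest power of two dividing $t$. The multi-scale random walk is defined by $W_0=0$ and independent increments
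$$W_t-W_{\pi(t)}\sim\mathcal N\big(0,(12d)^{-2}\big).$$
By [7, Lemma 2], each $W_t$ with $t\le T$ is a sum of at most $d$ increments, and each slot lies in at most $d$ of the intervals $(\pi(t),t]$ with $t\le T$.

Given an array $g_t(a)\in[-\frac14,\frac14]$, let $\mu_t(a)$ be $\frac12+W_t+g_t(a)$ clipped to $[0,1]$. This random array is monotone whenever $g$ is. Fix a policy, and let $\mathbb P_g$ be the law of its sequence of ages. The *$g$-regret* of a sequence of ages is its regret computed with $g$ in place of the rewards.

The following lemma adapts the argument of [7, Section 4].

**Lemma 4.**

*(a) For some realization of $\mu$, the regret is at least $\mathbb E_g[g\text{-regret}]-2T^{-4}$. This holds both for $\mathfrak R_1$ and for regret against pinned schedules.*

*(b) Let $g'=g+\delta\mathbf 1_E$ also take values in $[-\frac14,\frac14]$, where $E$ is a set of pairs $(t,a)$. Put $\chi_t=\mathbf 1_E(t,a(t))$ and $\chi_0=0$. Let $N_E$ count the slots with $\chi_t\ne\chi_{t-1}$. Then*
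$$\mathrm{TV}(\mathbb P_g,\mathbb P_{g'})\le6|\delta|\,d^{3/2}\sqrt{\mathbb E_gN_E}.$$

*Proof.* (a) We have $\mathbb P(\max_t|W_t|>\frac14)\le2T\exp(-4.5d)\le2T^{-5}$. Outside this event there is no clipping, and the common term $\frac12+W_t$ cancels in the regret. On this event, the regrets computed with $\mu$ and with $g$ differ by at most $T$. Averaging over $W$ proves the claim.

(b) Add to the history the variables $O_t=W_t+g_t(a(t))$, with $g'$ in place of $g$ in the second model. The law of $r(t)$ given $O_t$ is the same in both models. Given the past and $a(t)$, the variable $O_t$ is Gaussian with variance $(12d)^{-2}$, and its two means differ by $\delta(\chi_t-\chi_{\pi(t)})$.

At most $dN_E$ slots have $\chi_t\ne\chi_{\pi(t)}$. By the chain rule, the Kullback–Leibler divergence is at most $72\delta^2d^3\,\mathbb E_gN_E$. Pinsker's inequality finishes the proof. ∎

*Proof of Theorem 3.* Set
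$$h=\big\lfloor\min\{M/2,(C^2T)^{1/3}\}\big\rfloor,\qquad\varepsilon=\frac{\sqrt{h/T}}{34\,d^{3/2}},\qquad c_j=\varepsilon h\le C.$$
Let $g=0$ and $g'_t(a)=-2\varepsilon\mathbf 1\{a>h\}$. The age can rise above $h$ at most $T/h$ times, so $N_E\le2T/h$. Lemma 4(b) gives $\mathrm{TV}(\mathbb P_g,\mathbb P_{g'})\le\frac12$.

Let $n\ge T/M$ be the number of rounds, so that $n-1$ updates are paid for. Let $\mathcal E$ be the event $hn\ge3T/4$.

- The $g$-regret equals $\varepsilon h(n-1-T/M)$. Since $M\ge2h$, it is at least $\frac14\varepsilon T\,\mathbf 1_{\mathcal E}-\varepsilon h$.
- Under $g'$, period $h$ has score $-\varepsilon$, and the policy spends at least $(T-hn)^+$ slots at ages above $h$. The $g'$-regret is thus at least $\varepsilon|T-hn|-\varepsilon h\ge\frac14\varepsilon T\,\mathbf 1_{\mathcal E^c}-\varepsilon h$.

Since $h\le T/32$, the two expected regrets sum to at least $\varepsilon T/8-2\varepsilon h\ge\varepsilon T/16$. One of them is at least $\sqrt{hT}/(1088\,d^{3/2})$. Lemma 4(a) completes the proof. ∎

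### 4.4 *Proof of Theorem 4*

Let $\mathcal P$ be the set of primes in $(M/2,M]$. For large $M$, the prime number theorem gives $|\mathcal P|\ge M/(4\log M)$. Set
$$\varepsilon=\frac M{400\,d^{3/2}\sqrt T\,\log M},\qquad g_t(a)=\varepsilon(M-a),\qquad c_j=\sum_{a=1}^j\varepsilon(M-a).$$
Since $T\ge M^6$, we have $c_j\le1$ and $\varepsilon M\le\frac14$. For $j\in\mathcal P$, let
$$E_j=\{(t,a):j\text{ divides }t-a,\ a>M/4\},\qquad g^j=g+\varepsilon\mathbf 1_{E_j}.$$
Each $g^j$ is monotone, because $g$ drops by $\varepsilon$ at each age.

Let $T_j$ count the slots with $(t,a(t))\in E_j$. The costs cancel the contribution of $g$ in every round except the last. The utility of any schedule, computed with $g^j$, therefore lies in $[\varepsilon T_j,\varepsilon T_j+1]$. The pinned schedule of period $j$ has $T_j\ge(T-M)/2\ge2T/5$.

Let $n_j$ count the policy's rounds that are longer than $M/4$ and start at a multiple of $j$. Then $T_j\le Mn_j$ and $N_{E_j}\le2n_j$. To bound $\sum_jn_j$, let $\omega(t)$ be the number of primes in $\mathcal P$ dividing $t$. We have
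$$\sum_{t=1}^T2^{\omega(t)}\le T\prod_{j\in\mathcal P}\Big(1+\frac1j\Big)\le3T,\qquad\omega(t)\le\log M+\frac{2^{\omega(t)}}M.$$
At most $4T/M$ rounds are longer than $M/4$, and they start at distinct times. Treating time 0 separately, we obtain for large $M$
$$\sum_{j\in\mathcal P}n_j\le|\mathcal P|+\frac{4T\log M}M+\frac{3T}M\le\frac{5T\log M}M.$$

Hence some $j\in\mathcal P$ has $\mathbb E_gn_j\le20T\log^2M/M^2$. For this $j$, Lemma 4(b) gives $\mathrm{TV}(\mathbb P_g,\mathbb P_{g^j})\le1/10$. For large $M$,
$$\mathbb E_{g^j}T_j\le\frac{20T\log^2M}M+\frac T{10}\le\frac T5.$$
The expected $g^j$-regret against the pinned schedule of period $j$ is therefore at least $\varepsilon T/5-1$. Lemma 4(a) completes the proof. ∎
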